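\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\st}{\;|\;}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\spa}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Cofinal Sets of Scalarizations and the Fundamental Duality Formula for Set-valued Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyde and Schrage proved a fundamental duality formula for convex set-valued functions whose linear scalarizations are all upper semicontinuous in the perturbation variable. We determine exactly which sets of scalarizations can replace the set of all of them. If the image space is normed and $K$ is the barrier cone of the optimal value, the tested directions in $K$ have to be cofinal in $K$ and span a dense subspace of the Banach space $K-K$. If $K$ has finite dimension $m$, then $m$ scalarizations suffice and fewer do not. Under cofinality alone, which often requires just one scalarization, we compute the dual value.

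Moreover, we give necessary and sufficient regularity conditions for the formula, both with and without optimality of the multipliers.
\end{abstract}

\section{Introduction}

Conjugate duality for functions with values in the complete lattice $\F(Z,C)$ of upper closed subsets of a preordered locally convex space goes back to Hamel \cite{Hamel09,Hamel11} and Schrage \cite{Schrage}; see also L\"ohne \cite{Loehne} and the survey \cite{Survey}. Such functions occur as risk measures for markets with transaction costs and as extensions of the objectives of vector optimization problems. A dual variable is a pair $(y^*,z^*)$ consisting of a multiplier and a direction of scalarization.

Several regularity conditions for strong duality are in use. Hamel \cite{Hamel11} assumes that a graph has an interior point. Schrage \cite[Theorem 5.6]{Schrage} obtained a fundamental duality formula for a perturbation function $f:X\times Y\to\F(Z,C)$ by scalarization. Heyde and Schrage \cite{HS} weakened its hypothesis to upper semicontinuity at $0$ of all scalarizations of one partial function $f(x_0,\cdot)$. Later, Hamel and L\"ohne \cite[Section 6]{HL} proved Lagrange duality, with existence of dual solutions, under a Slater condition. Each of these conditions yields strong duality for \emph{every} scalarized problem with a finite value. The same is true if one imposes one of the refined scalar conditions in \cite{BC} or \cite[Theorem 2.7.1]{Zalinescu} direction by direction.

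The scalarizations of a convex function are not independent, however, and not all of them are needed to describe the optimal value. We therefore ask for which sets $D$ of directions the theorem of Heyde and Schrage remains true when only the scalarizations in $D$ are tested. Theorem \ref{thm:main} gives the complete answer in terms of the barrier cone $K$ of the optimal value. For normed $Z$, the set $D\cap K$ has to be cofinal in $K$ and span a dense subspace of $K-K$, equipped with its natural Banach space topology. In finite dimensions this replaces a continuum of conditions by $\dim K$ conditions. In infinite dimensions it gives strong duality even for problems in which a dense set of scalarized problems has an infinite duality gap (Example \ref{ex:lorentz}). None of the conditions above can hold for such a problem. The proof rests on Theorem \ref{thm:gap}, which identifies the dual value as a weak closure of the primal value. We are not aware of earlier results of either kind.

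Section \ref{sec:basic} fixes the notation. In Section \ref{sec:cont} we study how continuity passes from some scalarizations to others, and Section \ref{sec:dual} contains the duality theorems. In Section \ref{sec:exact} we drop upper semicontinuity altogether and characterize the validity of the formula for an individual problem.

\section{Preliminaries and notation}\label{sec:basic}

Throughout, $X$, $Y$ and $Z$ are real Hausdorff locally convex spaces with duals $X^*$, $Y^*$ and $Z^*$. Further, $C\subsetneq Z$ is a nonempty closed convex cone with negative dual cone $C^-$, and
\[
\F(Z,C)=\{A\subseteq Z\st A=\cl(A+C)\}.
\]
An intersection of an empty family of subsets of $Z$ equals $Z$.

We write $\sigma_A(z^*)=\sup_{z\in A}z^*(z)$ and, for $A\neq\emptyset$,
\[
\barr A=\{z^*\in Z^*\st \sigma_A(z^*)<\infty\}.
\]
By a \emph{barrier cone} we mean a cone $K=\barr A$ with $A\in\F(Z,C)$ nonempty and convex. We denote by $\G_K$ the family of all nonempty closed convex subsets of $Z$ with barrier cone $K$. Since $K\subseteq C^-$, we have $\G_K\subseteq\F(Z,C)$. The sets in $\G_{C^-}$ are called dually $C$-bounded in \cite{DS}.

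For a linear subspace $N\subseteq Z^*$, let $\cl_N$ be the closure in the possibly non-Hausdorff topology $\sigma(Z,N)$. If $A$ is nonempty and convex, separation gives
\begin{equation}\label{eq:clN}
\cl_NA=\{z\in Z\st z^*(z)\le\sigma_A(z^*)\text{ for all }z^*\in N\cap\barr A\}.
\end{equation}

A function $g:Y\to\F(Z,C)$ is \emph{convex} iff its graph $\gr g=\{(y,z)\st z\in g(y)\}$ is convex. Its \emph{scalarizations}
\[
\varphi_{(g,z^*)}(y)=-\sigma_{g(y)}(z^*)
\]
are then convex, and all have the domain $\dom g=\{y\st g(y)\ne\emptyset\}$. The function $g$ is \emph{lower lattice-semicontinuous} (l.s.c.) at $0$ iff $(0,z)\in\cl\gr g$ implies $z\in g(0)$. For scalar functions, u.s.c.\ stands for upper semicontinuous.

We use two standard scalar facts, consequences of the Hahn--Banach theorem and the Lagrange multiplier rule under Slater's condition; see \cite[Chapter 2]{Zalinescu}.

\begin{lemma}\label{lem:scalar}
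(i) Let $h:Y\to\overline\R$ be convex with $h(0)\in\R$ and $0\in\Int\dom h$. Then $h$ is proper, and $h\ge h(0)+\ell$ for some linear, not necessarily continuous, functional $\ell$. If $h$ is bounded above near $0$, then $h$ is continuous at $0$ and $\ell\in Y^*$.

(ii) Let $A\in\G_K$, $v\in K$, $r>\inf_Av$ and $A_r=\{z\in A\st v(z)\le r\}$. Then
\[
\sigma_{A_r}(z^*)=\inf_{\lambda\ge0}\,[\sigma_A(z^*-\lambda v)+\lambda r]\qquad(z^*\in Z^*).
\]
In particular, $A_r\in\G_K$.
\end{lemma}

In what follows, $f:X\times Y\to\F(Z,C)$ is always convex, and $f(x,0)\neq\emptyset$ for some $x$. Its marginal function $f_X(y)=\cl\bigcup_{x\in X}f(x,y)$ is convex as well. We put
\[
P=f_X(0),\qquad G=\gr f_X .
\]
Thus $P$ is the primal value. The dual objective is given by the negative conjugate of \cite{Hamel09}: for $y^*\in Y^*$ and $z^*\in C^-\setminus\{0\}$,
\begin{align*}
H(y^*,z^*):=(-f^*)((0,y^*),z^*)
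&=\cl\bigcup_{x,y}\bigl(f(x,y)+\{z\st z^*(z)\le y^*(y)\}\bigr)\\
&=\{z\in Z\st z^*(z)\le\sigma_G(y^*,z^*)\}.
\end{align*}
The dual value $\Delta$ is the intersection of all sets $H(y^*,z^*)$. Weak duality, $P\subseteq\Delta$, follows from
\begin{equation}\label{eq:weak}
\sigma_P(z^*)\le\sigma_G(y^*,z^*).
\end{equation}

\begin{definition}
A pair $(y^*,z^*)\in Y^*\times(C^-\setminus\{0\})$ is \emph{exact} iff $\sigma_G(y^*,z^*)=\sigma_P(z^*)<\infty$. We say that \emph{strong duality} holds iff
\[
P=\bigcap_{(y^*,z^*)\text{ exact}}H(y^*,z^*).
\]
\end{definition}

Exactness means that $y^*$ solves the dual of the problem scalarized by $z^*$, with a finite value and no gap. In that case no value of $H$ is strictly contained in $H(y^*,z^*)$. Under strong duality we thus have $P=\Delta$, and the dual supremum in $(\F(Z,C),\supseteq)$ is attained on a set of maximizers.

\section{Continuity of scalarizations}\label{sec:cont}

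A convex real-valued function that is bounded below near a point need not be continuous there. For the scalarizations of a set-valued function, we will see that boundedness from below does imply continuity once the scalarizations in sufficiently large directions are bounded above.

\begin{definition}
A subset $D$ of a convex cone $K$ is \emph{cofinal} in $K$ iff for every $v\in K\setminus\{0\}$ there are $d\in D$ and $t>0$ with $td-v\in K$.
\end{definition}

A single point of the relative algebraic interior of $K$ forms a cofinal set.

\begin{proposition}\label{prop:N}
Let $g:Y\to\F(Z,C)$ be convex, $\emptyset\ne g(0)\neq Z$ and $K=\barr g(0)$. Assume that $\varphi_{(g,d)}$ is u.s.c.\ at $0$ for all $d$ in a cofinal subset $D$ of $K$. Then there is a linear subspace $N$ with $D\subseteq N\subseteq K-K$ such that the following are equivalent for $v\in K$:

(a) $v\in N$;

(b) $\varphi_{(g,v)}$ is continuous at $0$;

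(c) $\varphi_{(g,v)}$ is bounded above near $0$;

(d) $\varphi_{(g,v)}$ is bounded below near $0$.
\end{proposition}

\begin{proof}
Write $\varphi_v=\varphi_{(g,v)}$. Since $K\ne\{0\}$, the set $D$ is nonempty, and so $0\in\Int\dom g$. Call a linear functional $\ell$ on $Y$ a \emph{slope} of $v\in K$ if $\varphi_v-\ell$ is bounded below on $Y$. By Lemma \ref{lem:scalar}(i), every $v\in K$ has a slope, and $\varphi_v$ is proper. Moreover,
\begin{equation}\label{eq:super}
\varphi_v+\varphi_{v'}\le\varphi_{v+v'},\qquad \varphi_{tv}=t\varphi_v\qquad(v,v'\in K,\ t>0).
\end{equation}

We claim that $\varphi_v-\ell$ is continuous at $0$ for every slope $\ell$ of $v$. Choose $d\in D$ and $t>0$ with $v':=td-v\in K$; for $v=0$ any choice will do. Let $\ell'$ be a slope of $v'$. By \eqref{eq:super},
\[
(\varphi_v-\ell)+(\varphi_{v'}-\ell')\le t\varphi_d-(\ell+\ell').
\]
Both terms on the left are bounded below, and $t\varphi_d$ is bounded above near $0$. Hence $\ell+\ell'$ is bounded above near $0$, and therefore continuous. Consequently the right-hand side is bounded above near $0$, and so is $\varphi_v-\ell$. The claim follows from Lemma \ref{lem:scalar}(i).

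By the claim, two slopes of $v$ differ by an element of $Y^*$. Let $Y'$ be the algebraic dual of $Y$, and let $\delta(v)\in Y'/Y^*$ be the common class of the slopes of $v$. By \eqref{eq:super}, $\delta$ is additive and positively homogeneous on $K$. It thus extends to a linear map on $K-K$. Let $N$ be the kernel of this map.

For $v\in K$ with slope $\ell$, statement (a) says that $\ell$ is continuous. Since $\varphi_v-\ell$ is finite and continuous at $0$, each of (b), (c), (d) is equivalent to the same statement about $\ell$, and hence to (a). Finally, the elements of $D$ satisfy (c).
\end{proof}

The next example shows that cofinality cannot be omitted and that $N$ can be smaller than $K-K$.

\begin{example}
Let $Z=\R^2$, $C=\R^2_+$, and let $\ell$ be a discontinuous linear functional on $Y$. For $g(y)=\{z\in\R^2_+\st z_1+z_2\ge1+\ell(y)\}$, the scalarizations in the directions $(-1,0)$ and $(0,-1)$ vanish, but the one in direction $(-1,-1)$ is discontinuous at $0$. For $g(y)=(\ell(y),-\ell(y))+\R^2_+$, Proposition \ref{prop:N} applies with $D=\{(-1,-1)\}$ and gives $N=\R(1,1)$.
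\end{example}

We next ask when a subspace containing a cofinal set describes all sets in $\G_K$. For normed spaces the answer is a density condition in the following topology.

\begin{lemma}\label{lem:E}
Let $Z$ be normed, $K$ a barrier cone and $0\in A\in\G_K$. Put
\[
Q_A=\{v\in Z^*\st \|v\|\le1,\ \sigma_A(v)\le1\},\qquad p_A(z)=\max_{v\in Q_A-Q_A}v(z).
\]
Then $K-K$ is the dual of the seminormed space $(Z,p_A)$, with closed unit ball $Q_A-Q_A$. The resulting Banach space topology does not depend on $A$. It is the topology induced by $Z^*$ whenever $K-K$ is norm closed.
\end{lemma}

\begin{proof}
The set $Q_A$ is convex and weak$^*$ compact, contains $0$, and satisfies $K=\bigcup_{t>0}tQ_A$. Hence $Q_A-Q_A$ is absolutely convex and weak$^*$ compact, and its span is $K-K$. A linear functional dominated by $p_A\le2\|\cdot\|$ lies in $Z^*$, and then in $Q_A-Q_A$ by the bipolar theorem. This proves the first assertion. The others follow from the closed graph theorem, since each of these Banach spaces embeds continuously into $Z^*$.
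\end{proof}

We denote $K-K$ with this topology by $E_K$.

\begin{proposition}\label{prop:dense}
Let $Z$ be normed, $D$ a cofinal subset of a barrier cone $K$, and $M=\spa D$. Then $\cl_MA=A$ for all $A\in\G_K$ if and only if $M$ is dense in $E_K$.
\end{proposition}

\begin{proof}
Let $M$ be dense, $A\in\G_K$ and $z\in\cl_MA$. After a translation, $0\in A$. Take an ultranet $(z_i)$ in $A$ converging to $z$ in $\sigma(Z,M)$. For $v\in K\setminus\{0\}$ and $d,t$ as in the definition of cofinality,
\[
t\,d(z_i)-\sigma_A(td-v)\le v(z_i)\le\sigma_A(v).
\]
Since $d(z_i)\to d(z)$, the net $(v(z_i))$ is eventually bounded. Thus $\zeta(v)=\lim_iv(z_i)$ defines a linear functional on $K-K$. It satisfies $\zeta\le\sigma_A$ on $K$ and $\zeta(v)=v(z)$ on $M$.

In particular, $\zeta\le1$ on $Q_A$. Suppose that there are $v_n\in Q_A$ with $\zeta(v_n)\le-4^n$ for $n\ge1$, and put $v=\sum_n2^{-n}v_n$. The series converges in $Z^*$, and both $v$ and $v-2^{-n}v_n$ belong to $Q_A$. Hence $\zeta(v)\le1-2^n$ for all $n$, which is impossible. So $\zeta$ is bounded on $Q_A$, and therefore continuous on $E_K$. Evaluation at $z$ is continuous on $E_K$ too. By density, $v(z)=\zeta(v)\le\sigma_A(v)$ for all $v\in K$, that is, $z\in A$.

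Now suppose that $M$ is not dense. Fix $A\in\G_K$ with $0\in A$, and norm $E_K$ as in Lemma \ref{lem:E}. There are $\zeta\in E_K^*$ of norm one and $v\in K$ with $\zeta|_M=0$ and $\zeta(v)>0$. Goldstine's theorem, applied to $Z/\ker p_A$, gives a net $(b_i)$ in $B=\{z\st p_A(z)\le1\}$ with $u(b_i)\to-\zeta(u)$ for all $u\in E_K$. Since $\sigma_B$ is finite on $K$, we have $\cl(A+B)\in\G_K$. This set contains all $b_i$, so Lemma \ref{lem:scalar}(ii) shows that
\[
A'=\{z\in\cl(A+B)\st v(z)\le-\zeta(v)/2\}\in\G_K .
\]
The net $(b_i)$ is eventually in $A'$ and tends to $0$ in $\sigma(Z,M)$. Hence $0\in(\cl_MA')\setminus A'$.
\end{proof}

\begin{remark}
Some classical ideas enter these proofs. Cofinality plays the role that it has in the extension theorems of M.~Riesz and Kantorovich for positive functionals. The series argument is the usual one for the automatic continuity of positive functionals. The annihilator of $N$ in Proposition \ref{prop:N} is an analogue of the separating space of a linear operator \cite{Sinclair}.
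\end{remark}

\section{The duality formula for cofinal sets of scalarizations}\label{sec:dual}

We first recall the result to be improved. Let $\Pi$ be the set of all $z^*\in C^-\setminus\{0\}$ for which $\varphi_{(f,z^*)}$ is proper.

\begin{theorem}[Heyde and Schrage {\cite[Section 4]{HS}}]\label{thm:HS}
Suppose that $f(x_0,0)\ne\emptyset$ and that $\varphi_{(f(x_0,\cdot),z^*)}$ is u.s.c.\ at $0$ for every $z^*\in C^-\setminus\{0\}$. Then $P=\Delta$, and there is a family $(y^*_{z^*})_{z^*\in\Pi}$ in $Y^*$ with
\begin{equation}\label{eq:family}
P=\bigcap_{z^*\in\Pi}H(y^*_{z^*},z^*).
\end{equation}
\end{theorem}

The proof in \cite{HS} actually establishes strong duality. This implies both conclusions: the direction of an exact pair lies in $\Pi$, and one can choose $y^*_{z^*}$ to form an exact pair with $z^*$ whenever that is possible.

Our first theorem solves the dual problem under cofinality alone. Typical choices of $g$ are $f(x_0,\cdot)$ and $f_X$.

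\begin{theorem}\label{thm:gap}
Let $g:Y\to\F(Z,C)$ be convex with $\gr g\subseteq G$ and $\emptyset\ne g(0)\ne Z$. Assume that $\varphi_{(g,d)}$ is u.s.c.\ at $0$ for all $d$ in a cofinal subset $D$ of $\barr g(0)$. Let $N$ be the subspace from Proposition \ref{prop:N}.

(i) Let $z^*\in(\barr P)\setminus\{0\}$. If $z^*\in N$, then $(y^*,z^*)$ is exact for some $y^*\in Y^*$. If $z^*\notin N$, then $H(y^*,z^*)=Z$ for all $y^*\in Y^*$.

(ii) The dual value is
\[
\Delta=\bigcap_{(y^*,z^*)\text{ exact}}H(y^*,z^*)=\cl_NP .
\]
Hence strong duality holds if and only if $P=\cl_NP$. In particular, it holds if $P$ is $\sigma(Z,\spa D)$-closed.
\end{theorem}

\begin{proof}
(i) We have $z^*\in\barr P\subseteq\barr g(0)$. The convex function $h=\varphi_{(f_X,z^*)}$ is finite at $0$ and satisfies $h\le\varphi_{(g,z^*)}$.

If $z^*\in N$, then $h$ is bounded above near $0$. Lemma \ref{lem:scalar}(i) gives $y^*\in Y^*$ with $h\ge h(0)+y^*$, and so
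\[
\sigma_G(y^*,z^*)=\sup_{y\in Y}\,[y^*(y)-h(y)]=-h(0)=\sigma_P(z^*).
\]
Conversely, if $\sigma_G(y^*,z^*)<\infty$ for some $y^*\in Y^*$, then
\[
\varphi_{(g,z^*)}\ge h\ge y^*-\sigma_G(y^*,z^*).
\]
Thus $\varphi_{(g,z^*)}$ is bounded below near $0$, and $z^*\in N$ by Proposition \ref{prop:N}.

(ii) By \eqref{eq:weak}, $H(y^*,z^*)=Z$ for $z^*\notin\barr P$. By (i) and \eqref{eq:weak}, both intersections therefore equal the right-hand side of \eqref{eq:clN} with $A=P$. The last assertion follows from $\spa D\subseteq N$.
\end{proof}

Theorem \ref{thm:HS} is trivial if $f(x_0,0)=Z$. Otherwise it is the case $g=f(x_0,\cdot)$, $D=(\barr g(0))\setminus\{0\}$. At the other extreme, $D$ may be a singleton.

\begin{corollary}\label{cor:one}
Let $\dim Z<\infty$ and $\emptyset\neq f(x_0,0)\ne Z$. Assume that $\varphi_{(f(x_0,\cdot),d)}$ is u.s.c.\ at $0$ for one $d$ in the relative interior of $\barr f(x_0,0)$. Then $\Delta=\cl(P+L)$ for a linear subspace $L$ that depends only on $f(x_0,\cdot)$. If $\Delta$ contains no line, strong duality holds.
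\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:gap} with $D=\{d\}$, and let $L$ be the annihilator of $N$. In finite dimensions, $\cl_NP=\cl(P+L)$. If this set contains no line, then $L=\{0\}$.
\end{proof}

We come to the main result. Statement (a) is the improved duality theorem. Statement (b) is the equality $P=\Delta$ of Theorem \ref{thm:HS} with its hypothesis restricted to $D$.

\begin{theorem}\label{thm:main}
Let $K\ne\{0\}$ be a barrier cone, $D\subseteq C^-\setminus\{0\}$ and $M=\spa(D\cap K)$. The following are equivalent.

(a) For all $X$, $Y$ and $f$ with $\barr P=K$, strong duality holds provided that $\varphi_{(f_X,d)}$ is bounded above near $0$ for each $d\in D\cap K$.

(b) For all $X$, $Y$ and $f$ with $\barr P=K$, we have $P=\Delta$ provided that there is $x_0$ with $f(x_0,0)\ne\emptyset$ such that $\varphi_{(f(x_0,\cdot),d)}$ is u.s.c.\ at $0$ for each $d\in D$.

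(c) $D\cap K$ is cofinal in $K$, and $\cl_MA=A$ for all $A\in\G_K$.

\noindent If $Z$ is normed, these statements are also equivalent to

(d) $D\cap K$ is cofinal in $K$, and $M$ is dense in $E_K$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:scalar}(i) and Theorem \ref{thm:gap} with $g=f_X$ show that (c) implies (a). Since $\varphi_{(f_X,d)}\le\varphi_{(f(x_0,\cdot),d)}$, (a) implies (b). The equivalence of (c) and (d) is Proposition \ref{prop:dense}. It remains to derive (c) from (b). In both steps below, $X=\R$ and $f$ does not depend on $x$.

1. \emph{Closedness.} Let $A\in\G_K$. Let $Y$ be the space of finitely supported sequences $y=(y_n)$ in $Z$, and put $Ty=\sum_ny_n$. Give $Y$ the weak topology generated by the functionals
\[
y\mapsto z^*(y_n)\quad(z^*\in Z^*,\ n\ge1),\qquad y\mapsto u(Ty)\quad(u\in M).
\]
This topology is Hausdorff. Define $f(x,y)=Ty+A$, so that $P=A$. The scalarization in direction $d$ is $y\mapsto-d(Ty)-\sigma_A(d)$. It is continuous for $d\in D\cap K$ and identically $-\infty$ for $d\in D\setminus K$. Hence (b) gives $\Delta=A$.

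If $\sigma_G(y^*,z^*)<\infty$, then $z^*\circ T=-y^*$ is continuous. So there are $z_1^*,\dots,z_m^*\in Z^*$ and $u\in M$ with
\[
z^*(Ty)=\sum_{n\le m}z_n^*(y_n)+u(Ty)\qquad(y\in Y).
\]
Inserting sequences supported at $m+1$ gives $z^*=u\in M$. Therefore every value of $H$ contains $\cl_MA$, and $\cl_MA\subseteq\Delta=A$.

2. \emph{Cofinality.} Fix $A\in\G_K$. Since $A\ne Z$, step 1 shows that $D\cap K\ne\emptyset$. Suppose that this set is not cofinal. Then there is $v\in K\setminus\{0\}$ with
\begin{equation}\label{eq:notcof}
d-\lambda v\notin K\qquad(d\in D,\ \lambda>0).
\end{equation}
For $d\in D\setminus K$ this is automatic, because $K+\lambda v\subseteq K$. Taking $d\in D\cap K$ in \eqref{eq:notcof}, we see that $-v\notin K$, that is, $\inf_Av=-\infty$. By Lemma \ref{lem:scalar}(ii) and \eqref{eq:notcof}, the sets $A_r=\{z\in A\st v(z)\le r\}$ satisfy
\[
A_r\in\G_K,\qquad\sigma_{A_r}(d)=\sigma_A(d)\qquad(r\in\R,\ d\in D).
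\]
Let $Y$ be a normed space with a discontinuous linear functional $\ell$. Choose $z_0\in A$ and $r<v(z_0)$, and put $f(x,y)=A_{r+\ell(y)}$. This function is convex, $P=A_r\in\G_K$, and the scalarizations in the directions $d\in D$ are constant. There are $y_k\to0$ with $\ell(y_k)=v(z_0)-r$. Then $(y_k,z_0)\in G$, so $z^*(z_0)\le\sigma_G(y^*,z^*)$ for all $(y^*,z^*)$. Thus $z_0\in\Delta\setminus P$, contradicting (b).
\end{proof}

Call $D$ \emph{sufficient for $K$} if it has the properties in Theorem \ref{thm:main}. The excluded case $K=\{0\}$ means $P=Z$, and strong duality is then trivial.

\begin{corollary}\label{cor:count}
Let $Z$ be normed, $K\ne\{0\}$ a barrier cone and $D\subseteq C^-\setminus\{0\}$.

(i) If $m=\dim(K-K)$ is finite, then $D$ is sufficient for $K$ if and only if it meets the relative interior of $K$ and contains $m$ linearly independent elements of $K$. The least size of a sufficient set is $m$.

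(ii) If $K$ has nonempty interior in $Z^*$, then $D$ is sufficient for $K$ if and only if it meets $\Int K$ and $\spa(D\cap K)$ is norm dense in $Z^*$. If $Z^*$ is also separable, there is a countable sufficient set.
\end{corollary}

\begin{proof}
In both cases $K-K$ is norm closed, so $E_K$ carries the topology of $Z^*$, and $K$ has interior points in $E_K$. A subset of $K$ containing such a point is cofinal. Conversely, if $v\ne0$ is an interior point and $td\in v+K$ with $t>0$, then $d$ is an interior point. Now use Theorem \ref{thm:main}(d). For the last assertions, choose a basis of $E_K$ in the interior of $K$, or a countable dense set of nonzero interior points.
\end{proof}

In case (i), all scalarizations of $f_X$ in directions from $K$ turn out to be continuous at $0$, by Proposition \ref{prop:N}. The following example shows that case (ii) is different.

\begin{example}\label{ex:lorentz}
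Let $Z=\R\times\ell^2$ and $C=\{(t,u)\st t\ge\|u\|\}$. Let $Y$ be the space of finitely supported real sequences with the $\ell^2$-norm. Put $Ty=(ny_n)_n$ and $g(y)=(0,Ty)+C$. For $v=(s,a)\in C^-$,
\[
\varphi_{(g,v)}(y)=-\sum_nna_ny_n ,
\]
which is continuous if and only if $(na_n)\in\ell^2$.

Let $f$ be any convex function with $f(x_0,\cdot)=g$ for some $x_0$ and $\Int\barr P\ne\emptyset$, for instance $f(x,y)=g(y)$. The nonzero directions $(s,a)\in\barr P$ with finitely supported $a$ form a sufficient set by Corollary \ref{cor:count}(ii). Hence strong duality holds. On the other hand, the directions $v\in\barr P$ with $(na_n)\notin\ell^2$ are dense in $\barr P$. For each of them the scalarized problem has a finite value, while its dual has the value $-\infty$, because $\varphi_{(g,v)}$ has no continuous affine minorant.

Some assumption on $P$ is needed here. Take $v\in C^-$ with $(na_n)\notin\ell^2$ and $X=\R$. Define $f(0,\cdot)=g$, $f(x,y)=\{z\st v(z)\le v(0,Ty)\}$ for $x>0$, and $f(x,y)=\emptyset$ for $x<0$. Then $f$ is convex, $P$ is a half-space and $\Delta=Z$.
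\end{example}

\begin{remark}
The hypothesis in Theorem \ref{thm:main}(a) holds if for each $d\in D\cap K$ there is some $x_d$ such that $\varphi_{(f(x_d,\cdot),d)}$ is bounded above near $0$. The point, the neighborhood and the bound may all depend on $d$. As in the scalar theory, one may also replace $Y$ by $Y_0=\spa\dom f_X$ with the Mackey topology $\tau(Y_0,Y^*|_{Y_0})$, since exactness depends only on the restriction of $y^*$ to $Y_0$.

If $X$, $Y$, $Z$ are Banach spaces and $\gr f$ is closed, then $0\in\Int\dom f_X$ already bounds all scalarizations of $f_X$ above near $0$, by the Robinson--Ursescu theorem. The gain in this section thus concerns problems without such automatic continuity. The results of the next section apply to closed problems with $0\notin\Int\dom f_X$ as well.
\end{remark}

\section{Necessary and sufficient regularity conditions}\label{sec:exact}

We now fix $f$ and determine when the conclusions of Theorem \ref{thm:HS} hold. The equivalence of (a) and (b) below is the local form of Hamel's biconjugation theorem \cite{Hamel09}; compare \cite[Section 6]{HL}. What we add is that the representation \eqref{eq:family} needs no further assumption. Outside the one-dimensional case, this remains true if only one half-space is allowed for each ray of directions.

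\begin{theorem}\label{thm:lsc}
The following are equivalent:

(a) $f_X$ is l.s.c.\ at $0$;

(b) $P=\Delta$;

(c) there is a family $(y^*_{z^*})_{z^*\in\Pi}$ satisfying \eqref{eq:family}.

\noindent If $\barr P$ contains two linearly independent elements, the family in (c) can be chosen with $y^*_{tz^*}=ty^*_{z^*}$ for all $t>0$.
\end{theorem}

\begin{proof}
If $(0,z)\in\cl G$, then clearly $z\in\Delta$. Otherwise separation gives $(y^*,z^*)$ with $\sigma_G(y^*,z^*)<z^*(z)$. By \eqref{eq:weak}, $z^*\in C^-\setminus\{0\}$, and so $z\notin\Delta$. Hence (a) and (b) are equivalent. Weak duality shows that (c) implies (b).

Assume (b). Put $s(v)=\inf_{y^*}\sigma_G(y^*,v)$ and $S=\{v\in Z^*\st s(v)<\infty\}$. Then $S$ is a convex cone with $S\setminus\{0\}\subseteq\Pi$. By \eqref{eq:weak}, $s$ is finite on $S$, and it is sublinear there. Statement (b) reads
\begin{equation}\label{eq:s}
P=\{z\st v(z)\le s(v)\text{ for all }v\in S\}.
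\end{equation}
For $v\in S\setminus\{0\}$ choose $y_v^*$ with $\sigma_G(y_v^*,v)\le s(v)+1$, and put $y^*_v=0$ on $\Pi\setminus S$. A point $z$ of the intersection in \eqref{eq:family} satisfies $tv(z)\le ts(v)+1$ for all $v\in S$ and $t>0$. So it lies in $P$, which proves (c).

Now let $\barr P$ contain two linearly independent elements. If $S$ were contained in a line $\R u$, then \eqref{eq:s} would give $P+\ker u=P$ and thus $\barr P\subseteq\R u$. So there are linearly independent $u_1,u_2\in S$. Choose $a_1,a_2\in Z$ with $u_i(a_j)=\delta_{ij}$, and put $\pi(v)=(v(a_1),v(a_2))$. Let $(e_n)_{n\ge1}$ be a dense sequence of distinct points of the unit circle in $\R^2$. For each $v\in S$ with $\pi(v)=e_n$, choose $y_v^*$ with
\[
\sigma_G(y_v^*,v)\le s(v)+1/n ,
\]
and put $y_{tv}^*=ty_v^*$ for $t>0$. Put $y^*_v=0$ for all remaining $v\in\Pi$. This family is well defined and positively homogeneous.

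Let $z\notin P$. By \eqref{eq:s}, $v_0(z)>s(v_0)$ for some $v_0\in S$. By sublinearity there are $c,\eta>0$ such that $v(z)\ge s(v)+c$ for all $v$ in
\[
V=\{v_0+t_1u_1+t_2u_2\st 0<t_1,t_2<\eta\}.
\]
The set $\pi(V)$ is an open square, contained in some disc of radius $R$ about $0$. Hence there are $n>R/c$, $v\in V$ and $0<t\le R$ with $\pi(v)=te_n$. For this $v$,
\[
\sigma_G(y_v^*,v)\le s(v)+t/n<s(v)+c\le v(z).
\]
Thus $z\notin H(y^*_v,v)$, and \eqref{eq:family} follows.
\end{proof}

The multipliers in Theorem \ref{thm:lsc} need not be optimal. Strong duality is characterized by a Lipschitz estimate from below for distances to $f_X(y)$. This is a set-valued form of Gale's criterion of bounded steepness \cite{Gale}.

\begin{theorem}\label{thm:calm}
Strong duality holds if and only if for every $z_0\notin P$ there are continuous seminorms $p$ on $Z$ and $q$ on $Y$ such that
\begin{equation}\label{eq:calm}
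r:=\inf_{z\in P}p(z-z_0)>0\quad\text{and}\quad\inf_{z\in f_X(y)}p(z-z_0)\ge r-q(y)\quad(y\in Y).
\end{equation}
\end{theorem}

\begin{proof}
Under strong duality there is an exact pair with $z^*(z_0)>\sigma_P(z^*)$. Take $p=|z^*|$ and $q=|y^*|$. Then $r=z^*(z_0)-\sigma_P(z^*)>0$, and for $(y,z)\in G$,
\[
p(z-z_0)+q(y)\ge z^*(z_0)-z^*(z)-y^*(y)\ge r .
\]

Conversely, \eqref{eq:calm} says that the open convex set $\{(y,z)\st q(y)+p(z-z_0)<r\}$ does not meet $G$. Separation gives $(y^*,z^*)\neq(0,0)$ with
\[
\sigma_G(y^*,z^*)\le z^*(z_0)-r\mu,\qquad \mu=\sup\{y^*(y)+z^*(z)\st q(y)+p(z)<1\}.
\]
Here $0<\mu<\infty$, and we may assume $\mu=1$. Then $z^*\le p$, so
\[
\sigma_P(z^*)\ge\sup_{z\in P}\,[z^*(z_0)-p(z_0-z)]=z^*(z_0)-r .
\]
Together with \eqref{eq:weak}, this gives $\sigma_G(y^*,z^*)=\sigma_P(z^*)=z^*(z_0)-r$. It follows that $z^*\in C^-\setminus\{0\}$, the pair is exact, and $z_0\notin H(y^*,z^*)$.
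\end{proof}

For $P\ne Z$, the conditions considered in this paper are related as follows.
\[
\begin{array}{c}
\text{all scalarizations of }f(x_0,\cdot)\text{ are u.s.c.\ at }0\in\dom f(x_0,\cdot)\\
\Downarrow\\
\text{the scalarizations of }f_X\text{ in a sufficient set are bounded above near }0\\
\Downarrow\\
\text{condition \eqref{eq:calm}}\iff\text{strong duality}\\
\Downarrow\\
f_X\text{ is l.s.c.\ at }0\iff\text{the conclusions of Theorem \ref{thm:HS}}
\end{array}
\]
By Example \ref{ex:lorentz}, the first implication cannot be reversed. The next two examples show the same for the other two. In both, $Y=\R$, $Z=\R^2$, $C=\R^2_+$, the function $f$ does not depend on $x$, and $G$ is closed.

\begin{example}
Let
\[
f_X(y)=\{z\st z_2\ge-1,\ \ s^2z_1+z_2+y/s\ge2s\text{ for all }s>0\}.
\]
Then $P=\{z\st z_1>0,\ z_2\ge1/z_1\}$. The pairs $(-1/s,(-s^2,-1))$ are exact, and their half-planes intersect in $P$. So strong duality holds. Since $f_X(y)=\emptyset$ for $y<0$, no scalarization is bounded above near $0$. Moreover, for $y>0$ we have $(z_1,-1)\in f_X(y)$ if $z_1$ is large. The scalarized problem in direction $(0,-1)$ therefore has primal value $0$ and dual value $-1$.
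\end{example}

\begin{example}
Let $f_X(y)=(-\sqrt y,-\sqrt y)+\R^2_+$ for $y\ge0$, and $f_X(y)=\emptyset$ otherwise. For $z^*\in C^-\setminus\{0\}$, the scalarization is a positive multiple of $-\sqrt y$ and has no subgradient at $0$. So there is no exact pair. Nevertheless, Theorem \ref{thm:lsc} provides a positively homogeneous family satisfying \eqref{eq:family}. For the scalar function $f_X(y)=-\sqrt y+\R_+$ no such family exists, because it would yield a single half-line strictly larger than $P$. Hence the dimension assumption in Theorem \ref{thm:lsc} cannot be dropped.
\end{example}

\end{document}
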